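# The Limit Set of Rescaled Random Difference Equations with Measurable Time Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursion
$$X_k=X_{k-1}+N^{-1}f\big(X_{k-1},V(s+k/N),U_k\big),$$
where $(U_k)$ is stationary and ergodic, $V$ is measurable and periodic, and $f$ is uniformly Lipschitz in the state and integrable in the two signals. The starting time $s$ is Lebesgue typical, and $N$ runs through a sequence, such as $2^n$, along which Riemann sums of integrable functions converge almost everywhere. For a Baire generic pair of signals with prescribed distributions, the paths are either unbounded or have as limit points exactly the solutions of an explicit differential inclusion. This gives a necessary and sufficient condition on $f$ for the law of large numbers to hold for all signals with those distributions. In particular, Birkhoff's ergodic theorem and Jessen's theorem on Riemann sums cannot be combined for bounded measurable functions. They can be combined for all products of an $L^p$ function and an $L^q$ input if and only if $1/p+1/q\le1$.

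*Keywords:* Ergodic theorem; Riemann sums; random difference equations; differential inclusions.

*AMS Subject Classification:* Primary 60F15, 37A30; secondary 34C29, 34A60

## 1. Introduction

This paper concerns the $\mathbb R^d$-valued process given by
$$X_k^N=X_{k-1}^N+\frac1Nf\big(X_{k-1}^N,V(s+k/N),U_k\big),\qquad X_0^N=x_0, \tag{1.1}$$
and its rescaled path $X^N(t)=X^N_{\lfloor Nt\rfloor}$, $0\le t\le1$. The input $(U_k)$ is a real stationary ergodic process on $(\Omega,P)$ with marginal distribution $\mu$. The slow signal $V$ is a real measurable function on $\mathbb T=\mathbb R/\mathbb Z$, with distribution $\nu$ under Lebesgue measure $\lambda$. Throughout, $f$ is Borel,
$$|f(x,v,u)-f(x',v,u)|\le K|x-x'|,$$
and $f_x:=f(x,\cdot,\cdot)$ belongs to $L^1(\nu\otimes\mu)$. The mean equation is
$$\dot y(t)=F\big(y(t),V(s+t)\big),\quad y(0)=x_0,\qquad F(x,v)=\int f(x,v,u)\,d\mu(u). \tag{1.2}$$

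Burton, Dehling and Rösler [5] proved almost sure convergence to the mean equation when the update is uniformly Lipschitz in both state and time. Their key step, [5, Proposition 2.1], contains Birkhoff's theorem and the convergence of Riemann sums. They observed that it gives the first under optimal hypotheses but not the second, and suggested that its conditions are not sharp. We determine what remains true when the time dependence is merely measurable.

The theory of Riemann sums dictates the framework. Call an infinite set $\mathcal N\subset\mathbb N$ a *Jessen set* if, for every $h\in L^1(\mathbb T)$,
$$\frac1N\sum_{k=1}^Nh(s+k/N)\to\int h\,d\lambda\qquad\text{for a.e. }s$$
as $N\to\infty$ in $\mathcal N$. Jessen [9] proved this when each element of $\mathcal N$ divides the next. For $\mathcal N=\mathbb N$ it fails even for bounded $h$ (Rudin [12]). All limits in $N$ will be taken in $\mathcal N$. "Almost everywhere" refers to $\mathbb P=\lambda\otimes P$ for functions of $(s,\omega)$, and to $\nu\otimes\mu$ for functions of $(v,u)$.

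We say that $g:\mathbb R^2\to\mathbb R^d$ is *additively bounded* if
$$|g(v,u)|\le\varphi(v)+\psi(u)\quad\text{a.e., for some }\varphi\in L^1(\nu),\ \psi\in L^1(\mu).$$
A *rectangle* is a product of two Borel sets. We call $g$ a *Darboux function* if, for every $\varepsilon>0$, almost all of $\mathbb R^2$ is covered by countably many rectangles on each of which $g$ is a.e. within $\varepsilon$ of a constant.

For real $g$, a *bound* is a pair $(R,c)$ such that $g\le c$ a.e. on the rectangle $R$. The *upper envelope* $g^*$ is the essential infimum, over all bounds, of the functions equal to $c$ on $R$ and to $+\infty$ elsewhere. If $f_{x_0}$ is additively bounded, then so is every $f_x$, and we put
$$\sigma(x,\eta,v)=\int(\eta\cdot f_x)^*(v,u)\,d\mu(u),\qquad \mathbf F(x,v)=\{b:\eta\cdot b\le\sigma(x,\eta,v)\text{ for all }\eta\in\mathbb R^d\}.$$
We use the version of $\sigma$ that is continuous in $(x,\eta)$; see Section 2. The convex set $\mathbf F(x,v)$ contains $F(x,v)$. We consider absolutely continuous solutions on $[0,1]$ of
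$$\dot y(t)\in\mathbf F\big(y(t),V(s+t)\big)\ \text{ for a.e. }t,\qquad y(0)=x_0. \tag{1.3}$$

Finally, fix any ergodic automorphism $T$ of a nonatomic standard probability space $(\Omega,P)$, for instance a Bernoulli shift. Let $\mathcal X$ be the set of pairs $V:\mathbb T\to\mathbb R$, $U:\Omega\to\mathbb R$ with distributions $\nu$ and $\mu$. The input of such a pair is $U_k=U\circ T^k$. The space $\mathcal X$ is complete under convergence in measure. A property holds for a *generic pair* if it holds on a dense $G_\delta$ subset.

**Theorem 1.1.** *Let $\mathcal N$ be a Jessen set and let $x_0\in\mathbb R^d$.*

(a) *If $f_{x_0}$ is not additively bounded, then for a generic pair $\limsup_N\|X^N\|_\infty=\infty$ almost everywhere.*

(b) *If $f_{x_0}$ is additively bounded, then for every slow signal and every stationary ergodic input with distributions $\nu$ and $\mu$, almost everywhere, $(X^N)_{N\in\mathcal N}$ is relatively compact in the uniform norm and all its limit points solve (1.3).*

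(c) *If $f_{x_0}$ is additively bounded, then for a generic pair, almost everywhere, every solution of (1.3) is a limit point.*

**Corollary 1.2.** *Let $\mathcal N$ be a Jessen set. The following are equivalent.*

(i) *For all $x_0$, and all slow signals and stationary ergodic inputs with distributions $\nu$ and $\mu$, the path $X^N$ converges uniformly to the solution of (1.2), almost everywhere.*

(ii) *Every $f_x$ is an additively bounded Darboux function.*

Earlier work under ergodicity alone keeps some continuity in time. For example, Dahlhaus, Richter and Wu [6, Theorem 2.7] obtain $L^1$ convergence of time-dependent ergodic sums under Hölder continuity in the mean. Almost sure averaging is known to fail when the fast dynamics depends on the state [3] or on the step size [11]. Here the input depends on neither.

Rectangles and additive bounds are basic in the theory of virtually continuous functions of Vershik, Zatitskiy and Petrov [14]. The Darboux class is larger than theirs, since it contains $1_{\{v\ge u\}}$. Part (b) is a bracketing argument of the kind used for ergodic $U$-statistics in [1] and for uniform laws in [13]. Our main contribution is the construction behind (a) and (c).

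**Remark 1.3.** Every integrable function of $v$ alone or of $u$ alone satisfies (ii). Thus Corollary 1.2 contains the theorems of Jessen and Birkhoff, along $\mathcal N$, with their optimal hypotheses.

Condition (ii) also holds if each $f_x$ is $\nu$-a.e. continuous in $v$ and is bounded by an integrable function of $u$. To see this, use the rectangles $B\times\{u:|f_x(\cdot,u)-c|\le\varepsilon\ \nu\text{-a.e. on }B\}$, with rational intervals $B$ and rational $c$. The roles of $v$ and $u$ can be exchanged, and then no regularity in time is required.

The necessity in Corollary 1.2 concerns the class of all signals with given distributions, and an individual pair may behave better. Also, unlike [5], we cannot allow all step sizes and all starting times.

**Example 1.4.** Let $\nu=\mu$ be uniform on $[0,1)$. Choose a Borel set $E\subset\mathbb T$ such that $E$ and its complement both meet every arc in positive measure. Put $g(v,u)=1_E(v-u)$, and consider the autoregression $f(x,v,u)=g(v,u)-x$ with $x_0=0$. The mean equation has the solution $\lambda(E)(1-e^{-t})$.

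For a rectangle $B\times B'$ of positive measure, $w\mapsto\lambda(B\cap(B'+w))$ is continuous and not identically zero. Integrating it over $E$ and over the complement shows that $g$ takes both values $0$ and $1$ on subsets of $B\times B'$ of positive measure. Hence $g^*=1$, $(-g)^*=0$ and $\mathbf F(x,v)=[-x,1-x]$. For a generic pair, the limit points are therefore all absolutely continuous paths with $y(0)=0$ and
$$0\le\dot y+y\le1.$$
They include both $0$ and $1-e^{-t}$, however small $\lambda(E)$ is.

The idea of the construction is to attach a colour to each of the two signals. Although the signals are independent, we can arrange that for most $(s,\omega)$ some $N\in\mathcal N$ makes the two colours agree at nearly all of the $N$ steps. A duality argument determines the drifts that such an agreement can produce.

## 2. Preliminary Results

We first record some properties of envelopes.

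**Lemma 2.1.** (i) *We have $g\le g^*$. If $\alpha,\beta$ are finite measurable functions and $g\le\alpha(v)+\beta(u)$ a.e. on a rectangle, then $g^*$ satisfies the same inequality there.*

(ii) *On additively bounded functions, $g\mapsto g^*$ is monotone and sublinear. If $|g-h|\le\alpha(v)+\beta(u)$, then $|g^*-h^*|\le\alpha(v)+\beta(u)$.*

(iii) *An $\mathbb R^d$-valued $g$ is a Darboux function if and only if $(\eta\cdot g)^*=\eta\cdot g$ for all $\eta$.*

**Proof.** An essential infimum is attained along a countable subfamily, so $g^*$ is determined by countably many bounds. This gives $g\le g^*$. For the rest of (i), cut the rectangle into countably many rectangles on which $\alpha$ and $\beta$ vary by less than $\varepsilon$.

In (ii), monotonicity and homogeneity are clear. Subadditivity follows by intersecting the rectangles of two bounds. The last assertion then follows from (i).

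If $g$ is within $\varepsilon$ of a constant on a rectangle, then $(\eta\cdot g)^*\le\eta\cdot g+2\varepsilon|\eta|$ there. Conversely, suppose that the $2d$ functions $\pm g_j$ equal their envelopes. For each of them, almost every point lies in the rectangle of one of countably many bounds that is within $\varepsilon$ of the value at that point. On the intersection of these $2d$ rectangles, each coordinate has essential oscillation at most $2\varepsilon$. □

By (ii), for $\nu$-a.e. $v$ the function $\sigma(\cdot,\cdot,v)$ is locally Lipschitz on rational arguments. Its continuous extension is the version used in (1.3), and it satisfies
$$|\sigma(x,\eta,v)-\sigma(x',\eta,v)|\le K|\eta|\,|x-x'|. \tag{2.1}$$

For an arc $I\subset\mathbb T$, possibly all of $\mathbb T$, and integrable $g$, write
$$S_N(I,g)=\frac1N\sum_{k=1}^N1_I(s+k/N)\,g\big(V(s+k/N),U_k\big),\qquad J(I,g)=\int_I\int g(V(r),u)\,d\mu(u)\,dr.$$
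Each pair $(V(s+k/N),U_k)$ has distribution $\nu\otimes\mu$, so null sets in $\mathbb R^2$ can be ignored. The next proposition is our substitute for [5, Proposition 2.1].

**Proposition 2.2.** *Let $\mathcal N$ be a Jessen set and let $g$ be real and additively bounded. Then*
$$\limsup_N S_N(I,g)\le J(I,g^*)\quad\text{a.e.}$$
*If $g$ is also a Darboux function, then $S_N(I,g)\to J(I,g)$ a.e.*

**Proof.** We have $S_N(I,h)\to J(I,h)$ for integrable $h=h(v)$, by the Jessen property applied to $1_I\,h(V)$. The same holds for integrable $h=h(u)$ by Birkhoff's theorem, because the indices with $s+k/N\in I$ form at most two blocks whose endpoints, divided by $N$, converge.

It also holds for $h=1_B(v)1_{B'}(u)$. Indeed, approximate $1_I1_B(V)$ in $L^1(\mathbb T)$ by a linear combination $w$ of indicators of arcs. Birkhoff's theorem handles $w$, and the error is bounded by the Riemann sums of $|w-1_I1_B(V)|$.

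Now let $|g|\le\varphi(v)+\psi(u)$, and let the bounds $(R_j,c_j)$, $j\ge1$, determine $g^*$. Write $[\,\cdot\,]_t$ for truncation to $[-t,t]$. With $\min\emptyset=\infty$, put
$$h_{m,t}(v,u)=\big[\min\{c_j:j\le m,\ (v,u)\in R_j\}\big]_t+(\varphi(v)-t/2)^++(\psi(u)-t/2)^+.$$
Then $g\le h_{m,t}$ a.e., and $h_{m,t}$ is a linear combination of the functions already treated. Hence $\limsup_N S_N(I,g)\le J(I,h_{m,t})$. As $m\to\infty$ and then $t\to\infty$, the function $h_{m,t}$ tends to $g^*$ in $L^1$. This proves the inequality. Applying it to $\pm g$ gives the last assertion. □

The following converse, proved in Section 3, holds however sparse the step sizes are.

**Proposition 2.3.** *Let $\mathcal N\subset\mathbb N$ be any infinite set.*

(i) *If $g$ is real and integrable and $g^+$ is not additively bounded, then for a generic pair $\limsup_N S_N(\mathbb T,g)=\infty$ a.e.*

(ii) *Let $I_1,\dots,I_m$ partition $\mathbb T$ into arcs, and let $g_1,\dots,g_m$ be additively bounded and $\mathbb R^d$-valued. Put*
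$$\mathcal K_i=\{b\in\mathbb R^d:\eta\cdot b\le J(I_i,(\eta\cdot g_i)^*)\text{ for all }\eta\}.$$
*For a generic pair, almost everywhere, every point of $\mathcal K=\prod_i\mathcal K_i$ is a limit point of $\mathbf S_N=(S_N(I_i,g_i))_{i\le m}$.*

By Lemma 2.1, $\eta\mapsto J(I_i,(\eta\cdot g_i)^*)$ is finite and sublinear. It is therefore the support function of $\mathcal K_i$, which is nonempty, compact and convex.

For the indicator $g$ of Example 1.4, part (ii) gives signals with $\limsup_N S_N(\mathbb T,g)=1$ and $\liminf_N S_N(\mathbb T,g)=0$ a.e. So there is no sequence of step sizes $1/N$ along which [5, Proposition 2.1] extends to bounded measurable functions, even for almost every starting time.

For products we obtain a sharp counterpart of [5, Corollary 2.2].

**Corollary 2.4.** *Let $\mathcal N$ be a Jessen set and let $\nu,\mu$ have finite first moments. Let $Q_\nu,Q_\mu$ be the quantile functions of $|v|$ and $|u|$. Then*
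$$\frac1N\sum_{k=1}^NV(s+k/N)\,U_k\to E(U_1)\int V\,d\lambda\quad\text{a.e.}$$
*for all $V$ and all stationary ergodic inputs with these distributions if and only if $\int_0^1Q_\nu Q_\mu<\infty$. Otherwise the sums are a.e. unbounded for a generic pair. For $1\le p,q\le\infty$, convergence holds for all $V\in L^p$ and all stationary ergodic inputs in $L^q$ if and only if $1/p+1/q\le1$.*

**Proof.** The function $vu$ is a Darboux function, so we need only decide when it is additively bounded. For independent uniform variables $r,r'$, monotonicity gives
$$Q_\nu(r)Q_\mu(r')\le Q_\nu(r)Q_\mu(r)+Q_\nu(r')Q_\mu(r').$$
If $\int Q_\nu Q_\mu<\infty$, conditioning on $(Q_\nu(r),Q_\mu(r'))$ produces an additive bound.

Conversely, conditioning an additive bound on $(|v|,|u|)$ gives $Q_\nu(r)Q_\mu(r')\le\alpha(r)+\beta(r')$ a.e., with $\alpha,\beta\in L^1(0,1)$. Average this over the union of the dyadic squares of side $2^{-j}$ along the diagonal. As $j\to\infty$, Fatou's lemma gives $\int Q_\nu Q_\mu\le\int\alpha+\int\beta$.

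The last assertion follows from Hölder's inequality and from the examples $Q_\nu(r)=(1-r)^{-\gamma}$, $Q_\mu(r)=(1-r)^{\gamma-1}$ with $1-1/q<\gamma<1/p$. □

This contrasts with the return times theorem, which holds beyond the range of Hölder's inequality [8].

## 3. Proof of Proposition 2.3

We treat both parts together, taking $m=d=1$ and $g_1=g$ in part (i). The category method follows del Junco and Rosenblatt [7]. Gaussian variables, which enter in Lemma 3.2, are a familiar source of divergence; see [2, 4].

Fix $(V,U)\in\mathcal X$ and finite partitions $\mathcal C$ of $\mathbb T$ and $\mathcal D$ of $\Omega$ into sets of positive measure, with $\mathcal C$ refining the arcs. Let $C(s)$ and $D(\omega)$ be the cells containing $s$ and $\omega$. Let $\nu_C$ and $\mu_D$ be the conditional distributions of $V$ on $C$ and of $U$ on $D$. A *rearrangement* is a pair in $\mathcal X$ with the same conditional distributions.

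For $C\subset I_i$, let $g_C$ be the $\mathbb R^{dm}$-valued function with $g_i$ in the $i$th block and zeros elsewhere. Then
$$\mathbf S_N=\frac1N\sum_{k=1}^Ng_{C(s+k/N)}\big(V(s+k/N),U_k\big).$$

A *colouring* consists of weights $p_1,\dots,p_\ell>0$ with sum $1$ and probability measures $\nu_C^c,\mu_D^c$ such that
$$\sum_cp_c\nu_C^c=\nu_C,\qquad\sum_cp_c\mu_D^c=\mu_D\qquad\text{for all }C,D. \tag{3.1}$$
These measures have bounded densities with respect to $\nu$ and $\mu$. Put
$$\Gamma(c,c')=\sum_{C,D}\lambda(C)P(D)\int g_C\,d(\nu_C^c\otimes\mu_D^{c'}).$$
The *value* of the colouring is $\Gamma=\sum_cp_c\Gamma(c,c)$.

**Lemma 3.1.** *In part* (i) *the values of colourings are unbounded above. In part* (ii) *their closure contains $\mathcal K$.*

**Proof.** (i) This is a form of the transport duality studied in [14].

There are cells $C,D$ such that $g^+$ is not additively bounded relative to $\nu_C,\mu_D$. Otherwise, take nonnegative bounds $\varphi_{CD},\psi_{CD}$ for all pairs of cells. At almost every point some $d\nu_C/d\nu$ and some $d\mu_D/d\mu$ are at least $1$. Hence $\sum\varphi_{CD}\,d\nu_C/d\nu$ and $\sum\psi_{CD}\,d\mu_D/d\mu$ would give an additive bound for $g^+$.

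Fix such $C,D$. Take increasing finite partitions of $\mathbb R$ that generate the Borel sets. Let $g^{(j)}$ be the conditional expectation of $g$, under $\nu_C\otimes\mu_D$, on the $j$th product partition, and discard null atoms. Let $b_j$ be the maximum of
$$\sum_{B,B'}\gamma_{BB'}\,g^{(j)}|_{B\times B'}$$
over nonnegative matrices $\gamma$ with row sums at most $\nu_C(B)$ and column sums at most $\mu_D(B')$. By linear programming duality there are $\varphi_j,\psi_j\ge0$ with
$$g^{(j)}\le\varphi_j(v)+\psi_j(u),\qquad\int\varphi_j\,d\nu_C+\int\psi_j\,d\mu_D=b_j.$$

By Komlós's theorem [10], an $L^1$-bounded sequence has a subsequence all of whose subsequences are a.e. Cesàro convergent to an integrable function. If $(b_j)$ were bounded, we could apply this to $(\varphi_j)$ and then to $(\psi_j)$. Since $g^{(j)}\to g$ a.e., this would contradict the choice of $C,D$. Thus $\sup b_j=\infty$.

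For an optimal $\gamma$, introduce one colour for each positive entry, with weight $\gamma_{BB'}/2$ and measures $\nu_C(\cdot\mid B)$, $\mu_D(\cdot\mid B')$. One further colour, of weight at least $1/2$, restores (3.1). Its measures have densities at most $2$ relative to $\nu_C,\mu_D$. For all other cells let the measures be independent of the colour.

Only the $(C,D)$ term of $\Gamma$ depends on $j$. It is at least $\lambda(C)P(D)\big(b_j/2-4\|g\|_{L^1(\nu_C\otimes\mu_D)}\big)$, which proves (i).

(ii) Choose integrable $\varphi,\psi\ge1$ with $|g_i|\le\varphi(v)+\psi(u)$ for all $i$. Let $\Pi=\bigotimes_C\nu_C\otimes\bigotimes_D\mu_D$, with coordinates $v_C,u_D$, and set
$$\Xi=\sum_{C,D}\lambda(C)P(D)\,g_C(v_C,u_D).$$
A *box* is a product $B$ of Borel sets with $\Pi(B)>0$. To a box we associate the marginal densities of $\Pi(\cdot\mid B)$, together with the mean of $\Xi$ on $B$. This is a point of the Banach space
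$$\prod_CL^1(\varphi\,d\nu_C)\times\prod_DL^1(\psi\,d\mu_D)\times\mathbb R^{dm}.$$
We claim that for $b\in\mathcal K$ the point $(1,\dots,1,b)$ lies in the closed convex hull of these points.

Otherwise the Hahn–Banach theorem gives $\alpha_C\in L^1(\nu_C)$, $\beta_D\in L^1(\mu_D)$, $\eta=(\eta_i)\in\mathbb R^{dm}$ and $\tau\in\mathbb R$ such that
$$\sum_C\int\alpha_C\,d\nu_C+\sum_D\int\beta_D\,d\mu_D+\eta\cdot b>\tau, \tag{3.2}$$
while $\sum\alpha_C(v_C)+\sum\beta_D(u_D)+\eta\cdot\Xi$ has mean at most $\tau$ on every box. It follows that
$$\sum_C\alpha_C(v_C)+\sum_D\beta_D(u_D)+\sum_{C,D}\lambda(C)P(D)\,\eta\cdot g_C(v_C,u_D)\le\tau\qquad\Pi\text{-a.e.} \tag{3.3}$$

Fix $(C,D)$ and freeze all variables except $v_C$ and $u_D$. Exactly one term of (3.3) involves both. So, for almost all frozen values, (3.3) bounds $\eta\cdot g_C$ by a function of $v_C$ plus a function of $u_D$, a.e. on the rectangle $\{d\nu_C/d\nu>0\}\times\{d\mu_D/d\mu>0\}$. By Lemma 2.1(i), we may replace $\eta\cdot g_C$ in that term by $(\eta\cdot g_C)^*$.

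Do this for all pairs in turn, and integrate. We obtain
$$\sum_C\int\alpha_C\,d\nu_C+\sum_D\int\beta_D\,d\mu_D+\sum_iJ(I_i,(\eta_i\cdot g_i)^*)\le\tau.$$
Since $b\in\mathcal K$, this contradicts (3.2), and the claim follows.

Take a sequence of convex combinations tending to $(1,\dots,1,b)$. Each describes a random colour, namely the box, and variables $v_C,u_D$ that are conditionally independent given the colour. Let $\rho_C$ be the density of $v_C$ relative to $\nu_C$. Keep $v_C$ with probability $\min(1,1/\rho_C(v_C))$, and otherwise resample it from the density proportional to $(1-\rho_C)^+$. Do this independently for all $v_C$, and likewise for all $u_D$.

Conditional independence is preserved and (3.1) now holds, so the new mean of $\Xi$ is the value of a colouring. The probability of any resampling tends to zero. The variables $\varphi(v_C),\psi(u_D)$ are uniformly integrable before resampling, by convergence in the weighted norms. They are uniformly integrable afterwards because their distributions are fixed. Hence the values tend to $b$. □

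The next two lemmas serve to synchronize the colours.

**Lemma 3.2.** *Given $(p_c)$ and $\delta>0$, there are $n$ and a Borel map $\kappa:\mathbb T^n\to\{1,\dots,\ell\}$ with distribution $(p_c)$ and the following property. For all $(z,z')$ outside a set of measure $\delta$, some permutation matrix $A$ satisfies*
$$\lambda^n\{w:\kappa(z+Aw)\ne\kappa(z'+w)\}<\delta.$$

**Proof.** The function $W(w)=\sqrt{2/n}\sum_{i=1}^n\cos2\pi w_i$ has a continuous distribution. Define $\kappa$ by cutting its range at the appropriate $\ell-1$ quantiles. Then $\kappa$ is invariant under permutations of the coordinates.

Choose $\tau>0$ with $\ell\tau+4\pi^2\tau^2<\delta$. By the central limit theorem, for large $n$ the variable $W$ lies in any given interval of length $2\tau$ with probability at most $\tau$. If all coordinates of $h$ are within $\tau^2$ of $0$, orthogonality gives $\|W(\cdot+h)-W\|_2\le2\pi\tau^2$. By Chebyshev's inequality,
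$$\lambda^n\{w:\kappa(w+h)\ne\kappa(w)\}\le\ell\tau+4\pi^2\tau^2<\delta.$$

By the Glivenko–Cantelli theorem, for large $n$ the corresponding order statistics of $z$ and $z'$ all differ by at most $\tau^2$, outside a set of measure $\delta$. Choose $A$ so that $h=A^{-1}z-z'$ consists of these differences. Then $\kappa(z+Aw)=\kappa(z'+w+h)$, and the assertion follows. □

For a torus $G$, an integrable $H$ on $\mathbb T\times\Omega\times G\times G$, and $\zeta,\theta\in G$, define
$$M_{N,\zeta,\theta}H=\frac1N\sum_{k=1}^NH(s+k/N,T^k\omega,z+k\zeta,z'+k\theta),$$
$$M_AH(z,z')=\iiint H(s,\omega,z+Aw,z'+w)\,dw\,ds\,dP(\omega).$$

**Lemma 3.3.** *Given permutation matrices $A_1,\dots,A_r$ and $\delta>0$, there are $N_1,\dots,N_r\in\mathcal N$, an integer vector $\xi$ and $\theta\in G$ such that*
$$\|M_{N_j,\xi/N_j,\theta}H-M_{A_j}H\|_1<\delta,\qquad j=1,\dots,r. \tag{3.4}$$

**Proof.** Write $e(t)=e^{2\pi it}$. Call $\theta^*$ *nonresonant* if $e(b\cdot\theta^*)$ is not an eigenvalue of $T$ for any integer vector $b\ne0$. The eigenvalues form a countable group, so almost every $\theta^*$ is nonresonant. We first show that if $\theta_N$ tends to a nonresonant $\theta^*$, then
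$$M_{N,A\theta_N,\theta_N}H\to M_AH\quad\text{in }L^1. \tag{3.5}$$

All these operators are contractions. We may therefore take $H=e(ls+a\cdot z+a'\cdot z')h(\omega)$, where $h\in L^2$ has mean zero or equals $1$. Put $b=A^{\top}a+a'$. The left side of (3.5) is the same exponential multiplied by
$$\frac1N\sum_{k=1}^Ne\big(k(l/N+b\cdot\theta_N)\big)\,h\circ T^k.$$
If $b\ne0$ or $\int h=0$, the spectral measure of $h$ has no atom at $-b\cdot\theta^*$. By the spectral theorem and dominated convergence, the average then tends to $0$ in $L^2$, and also $M_AH=0$. If $b=0$ and $h=1$, the average equals $1_{\{l=0\}}$ for $N>|l|$, which again agrees with $M_AH$. This proves (3.5).

We now argue by induction on $r$, the case $r=0$ being empty. Suppose that $\xi,\theta$ satisfy the first $r-1$ inequalities, and put $L=N_1\cdots N_{r-1}$. These inequalities depend only on $\xi$ modulo $L$. By continuity of translations in $L^1$, they persist for all points of an open neighbourhood $\Theta$ of $\theta$.

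Choose a nonresonant $\theta^*\in\Theta$. For each $N\in\mathcal N$ choose $\xi_N\equiv\xi\pmod L$ such that $\xi_N/N$ is within $L/N$ of $A_r\theta^*$ in each coordinate. Then $\theta_N=A_r^{-1}\xi_N/N$ tends to $\theta^*$. By (3.5), the choice $N_r=N$, together with $\xi_N$ and $\theta_N$, satisfies all $r$ inequalities once $N$ is large. □

**Lemma 3.4.** *For every colouring with value $\Gamma$ and every $\varepsilon>0$, there is a rearrangement for which*
$$\mathbb P\big(|\mathbf S_N-\Gamma|<\varepsilon\text{ for some }N\in\mathcal N\big)>1-\varepsilon.$$

**Proof.** Choose $\delta>0$ with $\delta(3+2\max|\Gamma(c,c')|)<\varepsilon$, and take $n,\kappa$ from Lemma 3.2. Let $G=\mathbb T^{n+2}$, and regard $\kappa$ as a function of the first $n$ coordinates. Choose Borel functions $\alpha_C^c,\beta_D^c$ on $\mathbb T$ with distributions $\nu_C^c,\mu_D^c$. By (3.1), the functions
$$\alpha_C(z)=\alpha_C^{\kappa(z)}(z_{n+1}),\qquad\beta_D(z')=\beta_D^{\kappa(z')}(z'_{n+2})$$
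have distributions $\nu_C,\mu_D$. Hence
$$H(s,\omega,z,z')=g_{C(s)}\big(\alpha_{C(s)}(z),\beta_{D(\omega)}(z')\big)$$
is integrable. If $A$ permutes the first $n$ coordinates, then
$$M_AH(z,z')=\int\Gamma\big(\kappa(z+Aw),\kappa(z'+w)\big)\,dw.$$
By Lemma 3.2, outside a set of measure $\delta$ some such $A$ gives $|M_AH-\Gamma|\le2\delta\max|\Gamma(c,c')|$.

Apply Lemma 3.3 to all $n!$ of these matrices, with tolerance $\delta^2/n!$. By Markov's inequality, the set
$$\mathcal E=\big\{(s,\omega,z,z'):\min_j|M_{N_j,\xi/N_j,\theta}H-\Gamma|<\varepsilon\big\}$$
has measure at least $1-2\delta$.

It remains to realize $z$ and $z'$ as functions of $s$ and $\omega$. Let $L=\prod_jN_j$. The set $\mathcal E$ depends on $s$ and $\omega$ only through the finite-valued functions
$$\chi(s)=\big(C(s+i/L)\big)_{0\le i<L},\qquad\chi'(\omega)=\big(D(T^k\omega)\big)_{0\le k\le L}.$$

On $[0,1/L)$ choose a $G$-valued function $Z$ that is uniformly distributed on each atom of $\chi$. Extend it by $Z(s+1/L)=Z(s)+\xi/L$. This is consistent on $\mathbb T$ because $\xi$ is an integer vector. Since $\chi(s)$ determines every $\chi(s+i/L)$, the function $Z$ is uniform and independent of $\chi$. Moreover, $Z(s+k/N_j)=Z(s)+k\xi/N_j$.

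By Rokhlin's lemma there are disjoint sets $B,TB,\dots,T^{h-1}B$, with $h>2L/\delta$, whose union has measure greater than $1-\delta/2$. On $B$ choose $Z'$ uniformly distributed on each atom of $(\chi'\circ T^i)_{0\le i<h}$. Put $Z'(T^i\omega)=Z'(\omega)+i\theta$ for $\omega\in B$ and $0\le i<h$. Off the tower choose $Z'$ uniformly distributed on each atom of $\chi'$. Then $Z'$ is uniform and independent of $\chi'$. Outside a set of measure $\delta$ we have $Z'(T^k\omega)=Z'(\omega)+k\theta$ for all $0\le k\le L$.

The pair
$$V'(s)=\alpha_{C(s)}(Z(s)),\qquad U'(\omega)=\beta_{D(\omega)}(Z'(\omega))$$
is a rearrangement. Outside the exceptional set, its sums $\mathbf S_{N_j}$ equal $M_{N_j,\xi/N_j,\theta}H$ evaluated at $(s,\omega,Z(s),Z'(\omega))$. The variables $\chi,\chi',Z,Z'$ are independent, so this point belongs to $\mathcal E$ with probability at least $1-2\delta$. As $3\delta<\varepsilon$, the lemma follows. □

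We can now finish the proof of the proposition. The map $(V,U)\mapsto\mathbf S_N$ is continuous from $\mathcal X$ to $L^1(\mathbb P)$. This is clear for bounded continuous $g_i$. It follows in general by $L^1(\nu\otimes\mu)$ approximation, which is uniform on $\mathcal X$. Similarly, $J(I,h)$ is continuous for each integrable $h$.

The support function of $\mathcal K$ is thus continuous in the pair. By Lemma 2.1 it is Lipschitz in $\eta$, uniformly on $\mathcal X$. Hence $\operatorname{dist}(b,\mathcal K)$ is continuous on $\mathcal X$. Note also that rearrangements leave $\mathcal K$ unchanged.

For rational $b\in\mathbb R^{dm}$ and $j\ge1$, let $\mathcal O_{b,j}$ consist of the pairs for which
$$\mathbb P\big(|\mathbf S_N-b|<\operatorname{dist}(b,\mathcal K)+1/j\ \text{ for some }N\in\mathcal N,\ N\ge j\big)>1-1/j. \tag{3.6}$$
This set is open, since for each of its pairs finitely many $N$ suffice and the inequalities are strict.

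It is also dense. Given $(V,U)$, choose the partitions so that $V$ and $U$ vary by less than $\varepsilon$ on every cell, apart from cells of total measure less than $\varepsilon$. All rearrangements are then close to $(V,U)$. Apply Lemma 3.1 to the point of $\mathcal K$ nearest to $b$, and then Lemma 3.4 with $\mathcal N\cap[j,\infty)$.

For a pair in all the sets $\mathcal O_{b,j}$, almost every $(s,\omega)$ belongs to the event in (3.6) for infinitely many $j$. Thus $\liminf_N|\mathbf S_N-b|\le\operatorname{dist}(b,\mathcal K)$ for all rational $b$, and by continuity for all $b$. This proves (ii). The same argument, with the inequality $\mathbf S_N>j$ inside (3.6), proves (i). □

## 4. Proof of Theorem 1.1

For $0\le t<t'\le1$, $I=(s+t,s+t']$ and $x\in\mathbb R^d$, the recursion gives
$$|X^N(t')-X^N(t)-S_N(I,f_x)|\le K(t'-t+1/N)\sup_{[t,t']}|X^N-x|. \tag{4.1}$$
We also use the discrete Gronwall lemma [5, Lemma 2.3]: if $\alpha,\gamma\ge0$ and $b_j\le\alpha+\gamma\sum_{0\le i<j}b_i$ for $j\ge0$, then $b_j\le\alpha e^{\gamma j}$.

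(a) For some signed coordinate vector $\eta$, the function $(\eta\cdot f_{x_0})^+$ is not additively bounded. By Proposition 2.3(i), $S_N(\mathbb T,f_{x_0})$ is a.e. unbounded for a generic pair. Now use (4.1) with $t=0$, $t'=1$ and $x=x_0$.

(b) Let $|f_{x_0}|\le\Phi=\varphi(v)+\psi(u)$. Fix $(s,\omega)$ with $s$ irrational such that this bound holds at all sample points. Assume also that the conclusion of Proposition 2.2 holds, on all arcs with rational endpoints, for $\pm\Phi$ and for all $\eta\cdot f_x$ with $\eta,x$ rational. Almost every $(s,\omega)$ qualifies.

Gronwall's lemma gives $\|X^N-x_0\|_\infty\le e^KS_N(\mathbb T,\Phi)$, which is bounded in $N$. Hence, for some constant $K'$,
$$|X^N(t')-X^N(t)|\le S_N(I,\Phi+K').$$
The right side converges to $J(I,\Phi+K')$ for rational arcs. By monotonicity, it converges uniformly over all arcs. The Arzelà–Ascoli argument now shows that $(X^N)$ is relatively compact. Its limit points are absolutely continuous and have a common modulus of continuity.

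Let $y$ be a limit point. For rational $x,\eta$, Proposition 2.2 and (4.1) give
$$\eta\cdot(y(t')-y(t))\le\int_t^{t'}\sigma(x,\eta,V(s+r))\,dr+K|\eta|(t'-t)\sup_{[t,t']}|y-x|.$$
This holds first when $s+t$ and $s+t'$ are rational, and then for all $t<t'$ by continuity. Differentiating, we find that for a.e. $t$ and all rational $x,\eta$,
$$\eta\cdot\dot y(t)\le\sigma(x,\eta,V(s+t))+K|\eta|\,|y(t)-x|.$$
Letting $x\to y(t)$ proves (1.3).

(c) A generic pair satisfies Proposition 2.3(ii) simultaneously for all partitions into rational arcs and all choices $g_i=f_{x_i}$ with rational $x_i$. Fix $(s,\omega)$ for which these countably many conclusions hold, as well as the assumptions made in (b).

Let $y$ solve (1.3), and let $\delta>0$. Choose $m$ so large that $y$ and all limit points of $(X^N)$ oscillate by less than $\delta$ on intervals of length $1/m$. Divide $\mathbb T$ at the multiples of $1/m$. The $m-1$ arcs not containing $s$ can be written as
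$$I_i=(s+t_i,s+t_{i+1}],\qquad 1\le i<m,$$
where $0<t_1<1/m$ and $t_{i+1}=t_i+1/m$. Choose rational $x_i$ with $|y-x_i|\le\delta$ on $[t_i,t_{i+1}]$, and use any rational point for the remaining arc.

By (1.3) and (2.1), the increment $b_i=y(t_{i+1})-y(t_i)$ satisfies
$$\eta\cdot b_i\le J(I_i,(\eta\cdot f_{x_i})^*)+K|\eta|\delta/m\qquad\text{for all }\eta.$$
Thus $\operatorname{dist}(b_i,\mathcal K_i)\le K\delta/m$. By Proposition 2.3(ii), for infinitely many $N$,
$$\sum_{i<m}|S_N(I_i,f_{x_i})-b_i|\le(K+1)\delta.$$

Let $\tilde y$ be a limit point of $X^N$ along these $N$, and put $\Delta_i=|\tilde y(t_i)-y(t_i)|$. We have $\Delta_1\le2\delta$, and $|\tilde y-x_i|\le\Delta_i+2\delta$ on $[t_i,t_{i+1}]$. Summing (4.1) over the arcs gives
$$\Delta_j\le3(K+1)\delta+\frac Km\sum_{i<j}\Delta_i.$$
By Gronwall's lemma, $\|\tilde y-y\|_\infty\le3(K+1)e^K\delta+2\delta$. The set of limit points is closed and $\delta$ is arbitrary, so $y$ is a limit point. □

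**Proof of Corollary 1.2.** Under (ii), Lemma 2.1(iii) gives $\mathbf F=\{F\}$. Equation (1.2) has a unique solution, since $F$ is Lipschitz in the state and integrable in time. So (i) follows from Theorem 1.1(b).

Conversely, assume (i) and fix $x_0$. By Theorem 1.1(a), $f_{x_0}$ is additively bounded. Choose a pair satisfying Proposition 2.3(ii) for all partitions into rational arcs, with every $g_i=f_{x_0}$. For each $\eta$ and each rational arc $I$ we then have
$$\limsup_N\,\eta\cdot S_N(I,f_{x_0})\ge J(I,(\eta\cdot f_{x_0})^*)\quad\text{a.e.}$$
Since $X^N$ converges to the solution $y$ of (1.2), inequality (4.1) gives
$$\int_t^{t'}\big[\sigma(x_0,\eta,V(s+r))-\eta\cdot F(x_0,V(s+r))\big]\,dr\le2K|\eta|(t'-t)\sup_{[0,t']}|y-x_0|$$
for a.e. $s$. This holds first for rational $s+t,s+t'$, and then for all $0\le t<t'\le1$.

Put $t=0$, divide by $t'$ and let $t'\to0$. Lebesgue's differentiation theorem shows that $\sigma(x_0,\eta,v)\le\eta\cdot F(x_0,v)$ for $\nu$-a.e. $v$. Since $(\eta\cdot f_{x_0})^*\ge\eta\cdot f_{x_0}$, these two functions agree a.e. By Lemma 2.1(iii), $f_{x_0}$ is a Darboux function. □
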